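# The Best Rate of Estimation for a Dependence Measure on the Correlation Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax risk of estimation is optimized over the choice of the dependence measure itself. Let $X$ be multinomial with a fixed number of categories, none of them rare. Let $Y$ have conditional densities in a sufficiently large $s$-Hölder ball on $[0,1]^d$, with no lower bound on the densities. Consider any measure that vanishes under independence, is invariant under Borel bijections of $Y$, and is at least a multiple of the polyserial correlation when that correlation is small. Its minimax risk is shown to be at least $n^{-s/(2s+d)-o(1)}$, the rate for estimating the densities themselves. If the measure need only dominate the $\alpha$th power of the correlation, the best exponent compatible with the desiderata of Yang and Jones (2026) is $\min\{\alpha s/(2s+d),\,s/(s+d),\,1/2\}$. For two real variables with a joint density in a sufficiently large $s$-Hölder ball on the unit square, the best exponent among all measures satisfying Rényi's seven axioms is $s/(2s+1)$. Explicit measures attain each exponent.

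## 1 Introduction

A dependence measure is usually chosen for its population properties, and an estimator is sought afterwards. If estimation turns out to be slow, it is natural to try another measure with the same properties. The focus here is on how much such a change can gain.

Suppose $X$ takes values in $\{1,\ldots,J\}$ and $Y$ has a density on $\mathbb R^d$. Adapting the axioms of Rényi (1959), Yang and Jones (2026) ask, for $d=1$, that a functional $\mathcal V(X,Y)$ of the joint law have the following properties:

- **(A)** its values lie in $[0,1]$;
- **(B)** it is zero exactly when $X$ and $Y$ are independent;
- **(C)** it is one exactly when $X$ is almost surely a function of $Y$;
- **(D)** it is unchanged when a Borel bijection of $\mathbb R^d$ is applied to $Y$; and
- **(E)** it is unchanged when the categories are relabeled.

They propose the root mean square $\mathcal V_H$ of the pairwise Hellinger distances between the conditional densities. They seek $\sqrt n$ inference for it and leave random vectors for future work.

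These desiderata do not fix a scale, since any power of an admissible measure is admissible. Rényi fixed the scale by requiring agreement with the absolute correlation under normality. The counterpart for mixed data is the biserial model (Tate, 1955) and its polyserial extension. Let $Y$ be standard normal in $\mathbb R^d$, and let $Z=\rho Y_1+(1-\rho^2)^{1/2}Z'$, where $Z'$ is an independent standard normal variable. Set $X=j$ when $z_{j-1}<Z\le z_j$, where $z_j=\Phi^{-1}(j/J)$, and write $N_\rho$ for the law of $(X,Y)$. For $\alpha>0$, consider the requirement

- **(F$_\alpha$)** $\liminf_{\rho\downarrow0}\mathcal V(N_\rho)/\rho^\alpha>0$.

A measure satisfying (F$_1$), such as $\mathcal V_H$, is said to be on the *correlation scale*. Measures that behave like $R^2$ satisfy (F$_2$).

Minimax theory for smooth densities mostly concerns functionals of a prescribed form. Smooth integral functionals have the rate $n^{-4s/(4s+d)}+n^{-1/2}$ (Birgé and Massart, 1995; Krishnamurthy et al., 2014). Without a lower bound on the density, entropy has the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2$ (Han et al., 2020). Han et al. (2016) treat the Hellinger distance on finite alphabets, and Ding and Li (2013) compare the difficulty of two particular dependence measures. The choice of functional can matter a great deal. In white noise, the $L_1$ norm is nearly as hard to estimate as the whole signal, whereas the $L_2$ norm can be estimated at the faster rate of testing (Lepski et al., 1999). Kernel measures, which give up (D), have a $\sqrt n$ rate (Kalinke and Szabó, 2024).

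Some obstructions are known for whole classes of measures. Móri and Székely (2019) show that full invariance conflicts with weak continuity. Kong (2026) limits unbiased estimation under data processing, and Valiant (2011) gives general lower bounds for symmetric properties of discrete distributions. These results do not determine the rate that a list of axioms permits for smooth densities.

We determine the exponent of that rate over large Hölder balls in which the densities may vanish. Under (A)–(E) and (F$_\alpha$), it is
$$
\gamma(\alpha)=\min\left\{\frac{\alpha s}{2s+d},\ \frac{s}{s+d},\ \frac12\right\}. \tag{1}
$$
The lower bound assumes no formula, continuity, convexity or data processing inequality for $\mathcal V$. At $\alpha=1$ it says that, in exponent, every admissible measure on the correlation scale is at least as hard to estimate as the conditional densities. In particular, none has a uniform $\sqrt n$ rate at any finite smoothness. The same argument gives the best exponent under Rényi's original axioms.

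Section 2 treats multinomial and continuous variables, Section 3 treats two continuous variables, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 Multinomial and Continuous Variables

Write $p_j=\Pr(X=j)$, $g_j=p_jf_{Y\mid X=j}$ and $\eta_j(y)=\Pr(X=j\mid Y=y)$. For $s>0$, let $m=\lceil s\rceil$. Let $\|f\|_{C^s}$ be the largest of the suprema of the derivatives of $f$ of order less than $m$ and the $(s-m+1)$-Hölder constants of those of order $m-1$, all taken on the unit cube. The following assumption holds throughout this section.

**Assumption 2.1.** The numbers $s>0$, $d\ge1$ and $J\ge2$ are fixed. The law of $(X,Y)$ belongs to the class $\mathcal P$ of laws on $\{1,\ldots,J\}\times[0,1]^d$ with $p_j\ge1/(2J)$ and $\|g_j\|_{C^s}\le L$ for all $j$. The radius $L$ is fixed and exceeds a constant $L_0(s,d,J)$.

The minimax risk based on $n$ independent observations is
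$$
R_n(\mathcal V)=\inf_{\hat{\mathcal V}}\ \sup_{P\in\mathcal P}\mathrm E_P\big|\hat{\mathcal V}-\mathcal V(P)\big|.
$$

The optimal exponents will be attained by
$$
\mathcal V_\alpha(X,Y)=\frac{\sum_j\mathrm E|\eta_j(Y)-p_j|^\alpha}{\sum_j\mathrm E|1(X=j)-p_j|^\alpha},\qquad 1\le\alpha\le2, \tag{2}
$$
with $\mathcal V_\alpha=(\mathcal V_1)^\alpha$ for $\alpha<1$ and $\mathcal V_\alpha=\mathcal V_2$ for $\alpha>2$. These measures are of a familiar kind. For $J=2$, $\mathcal V_1$ is the total variation distance between the conditional laws. The measure $\mathcal V_2$ is the $\tau$ of Goodman and Kruskal (1954) with a continuous predictor. Related coefficients appear in Ansari et al. (2023), Hörmann and Strenger-Galvis (2025) and Kim et al. (2026).

### 2.1 Estimation

Let $1\le\alpha\le2$ and split the sample in half. The first half provides the category frequencies $\hat p_j$ and an estimate of $\eta$. The appropriate smoothing depends on the size of the density, so estimates at several density levels are combined. Let
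$$
H_\lambda^2(g,g')=\sum_j\int\Big(\sqrt{g_j+\lambda}-\sqrt{g_j'+\lambda}\Big)^2,\qquad
\Lambda=\{2^in^{-s/(s+d)}:i\ge0\}\cap(0,JL].
$$
For each $\lambda\in\Lambda$, Section A.5 constructs an estimator $\tilde g_\lambda\in\mathcal P$ suited to the loss $H_\lambda$. Choose $\hat g$ from a countable dense subset of $\mathcal P$ to minimize
$$
\sum_{\lambda\in\Lambda}\lambda^{1-\alpha/2}H_\lambda^\alpha(\hat g,\tilde g_\lambda)
$$
to within $1/n$. Set $\hat\eta_j=\hat g_j/\sum_l\hat g_l$, with the value $1/J$ where the denominator vanishes.

On the second half, estimate the numerator of (2) by the average of
$$
\sum_j\Big[|\hat\eta_j-\hat p_j|^\alpha+\alpha\,\mathrm{sgn}(\hat\eta_j-\hat p_j)|\hat\eta_j-\hat p_j|^{\alpha-1}\{1(X_i=j)-\hat\eta_j\}\Big], \tag{3}
$$
where $\hat\eta_j$ is evaluated at $Y_i$. Estimate the denominator by the average of $\sum_j|1(X_i=j)-\hat p_j|^\alpha$. The estimator $\hat{\mathcal V}_\alpha$ is the ratio, truncated to $[0,1]$ and set to zero if it is undefined. The correction in (3) is the usual one-step correction; see Doksum and Samarov (1995) and Dette and Han (2026).

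### 2.2 Large Sample Properties

The main result says that an invariant measure can barely exceed its own estimation error throughout a wide range of polyserial correlations.

**Theorem 2.1.** *Under Assumption 2.1, suppose $\mathcal V$ vanishes under independence and satisfies (D). For every $\varepsilon>0$ there are $C$ and $n_0$, not depending on $\mathcal V$, such that for $n\ge n_0$,*
$$
|\mathcal V(N_\rho)|\le C\,R_n(\mathcal V)\log n\qquad\text{whenever }0\le\rho\le n^{-s/(2s+d)-\varepsilon}.
$$

A correlation near the upper end of this range is easy to detect, so the theorem does not come from testing $N_\rho$ against independence. The proof joins the two by a path with two kinds of steps. A rearrangement of $Y$ leaves $\mathcal V$ unchanged, and a step between indistinguishable mixtures changes it by $O(R_n)$.

Moment matching hides many small perturbations at the cost of creating a few large ones. A rearrangement then moves the large ones to a region where $Y$ has lower density, and the argument is repeated there. After finitely many repetitions, the remaining perturbations cannot be detected at all.

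The other two terms in (1) do not depend on the scale of the measure.

**Proposition 2.1.** *Under Assumption 2.1, there is $c>0$ such that every $\mathcal V$ satisfying (A)–(D) obeys, for all sufficiently large $n$,*
$$
R_n(\mathcal V)\ge c\big\{n^{-s/(s+d)}(\log n)^{-2}+n^{-1/2}\big\}.
$$

For the upper bounds, let $I_X=(1(X=j))_{j\le J}$ and let $|\cdot|$ denote the Euclidean norm.

**Proposition 2.2.** *Under Assumption 2.1, for $1\le\alpha\le2$,*
$$
\sup_{P\in\mathcal P}\mathrm E_P|\hat{\mathcal V}_\alpha-\mathcal V_\alpha|\le Cn^{-\gamma(\alpha)},
$$
*with an additional factor $\log n$ if $\alpha=(2s+d)/(s+d)$. If $s>d$ and $0<\mathcal V_2<1$, then*
$$
\sqrt n(\hat{\mathcal V}_2-\mathcal V_2)\to_d\mathrm N\left(0,\ \frac{2\,\mathrm{Var}\{(1-\mathcal V_2)|I_X-p|^2-|I_X-\eta(Y)|^2\}}{(1-|p|^2)^2}\right).
$$

Together these results give the optimal exponent on every scale.

**Theorem 2.2.** *Under Assumption 2.1, let $\alpha>0$.*

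1. *If $\mathcal V$ satisfies (A)–(E) and (F$_\alpha$), then $R_n(\mathcal V)\ge n^{-\gamma(\alpha)-\varepsilon}$ for every $\varepsilon>0$ and all sufficiently large $n$.*
2. *The measure $\mathcal V_\alpha$ satisfies (A)–(E) and (F$_\alpha$), and $R_n(\mathcal V_\alpha)=O(n^{-\gamma(\alpha)}\log n)$.*
3. *A measure satisfying (A)–(E) with $R_n=O(n^{-1/2})$ exists if and only if $s\ge d$. No such measure satisfies (F$_\alpha$) with $\alpha<1+d/(2s)$.*

### 2.3 Illustrative Examples

The proofs also locate the Hellinger measure relative to the optimum. Its exponent is the one Birgé (1986) found, for $d=1$, for density estimation in Hellinger distance.

**Corollary 2.1.** *Under Assumption 2.1, $\mathcal V_H$ satisfies (F$_1$) and $R_n(\mathcal V_H)=n^{-s/(2s+2d)+o(1)}$.*

Table 1 gives the exponents for $s=2$, which corresponds to the bounded second derivatives assumed by Yang and Jones (2026). Their limit theorems concern a fixed distribution and are not contradicted by these uniform bounds.

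**Table 1.** Exponents of the minimax risk when $s=2$.

| Measure | $d=1$ | $d=2$ | $d=5$ |
|---|---|---|---|
| Best under (A)–(E), attained by $\mathcal V_2$ | 1/2 | 1/2 | 2/7 |
| Best under (A)–(E) and (F$_1$), attained by $\mathcal V_1$ | 2/5 | 1/3 | 2/9 |
| $\mathcal V_H$ | 1/3 | 1/4 | 1/7 |

For $J=2$, one has $\mathcal V_1(N_\rho)=(2/\pi)\arcsin|\rho|$. Hence $\sin(\pi\mathcal V_1/2)$ equals $|\rho|$ exactly under $N_\rho$ and still has the optimal exponent.

## 3 Two Continuous Variables

Rényi's seven axioms require that a measure:

1. be defined for every pair of nonconstant real variables;
2. be symmetric;
3. take values in $[0,1]$;
4. vanish exactly under independence;
5. equal one when either variable is a function of the other;
6. be invariant under one-to-one Borel maps of each variable; and
7. equal $|\rho|$ for a bivariate normal law with correlation $\rho$.

Rényi (1959) showed that maximal correlation satisfies all seven.

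More generally, let $X\in\mathbb R^{d'}$ and $Y\in\mathbb R^d$ with $d'\le d$. In this section, $\mathcal P$ is the class of joint densities $f$ on $[0,1]^{d'+d}$ with $\|f\|_{C^s}\le L$. The law $N_\rho$ is the normal law whose coordinates are standard and uncorrelated, except that $\mathrm{corr}(X_1,Y_1)=\rho$.

Let
$$
\mu(X,Y)=\sup_{A,B}\big|\Pr(X\in A,Y\in B)-\Pr(X\in A)\Pr(Y\in B)\big|
$$
be the mixing coefficient of Rosenblatt (1956). Define $\mathcal V_R=\sin(2\pi\mu)$ if neither variable has an atom, and let $\mathcal V_R$ be the maximal correlation otherwise.

**Theorem 3.1.** *Let $s>0$, $d'\le d$ and $L\ge L_0(s,d)$.*

1. *Suppose $\mathcal V$ vanishes under independence, is invariant under Borel bijections of $X$ and of $Y$, and satisfies (F$_1$). Then $R_n(\mathcal V)\ge n^{-s/(2s+d)-\varepsilon}$ for every $\varepsilon>0$ and all sufficiently large $n$.*
2. *The measure $\mathcal V_R$ has these properties, and $R_n(\mathcal V_R)=O(n^{-s/(2s+d)})$. For $d'=d=1$ it satisfies Rényi's seven axioms.*

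*In particular, for two real variables the best exponent among all measures satisfying Rényi's axioms is $s/(2s+1)$.*

Thus, in exponent, the easiest measure satisfying Rényi's axioms is exactly as hard to estimate as one marginal density.

## 4 Final Remarks

Over the classes studied here, the desiderata (A)–(E) are compatible with a uniform $\sqrt n$ rate when $s\ge d$. For no $s$ are they compatible with both that rate and the correlation scale.

Several restrictions should be kept in mind. Theorems 2.2 and 3.1 identify exponents and leave factors of order $n^{o(1)}$ undetermined. The lower bounds use regions where the density of $Y$ is small, and they are not claimed for densities bounded away from zero. The estimator of Section 2.1 uses $s$ and $L$ and is not computationally efficient. Practical adaptive estimators and a growing number of categories remain to be studied.

## A Appendix

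In Sections A.1–A.4, $\mathcal V$ vanishes under independence and satisfies (D). Let $R$ be any number larger than $R_n(\mathcal V)$. Constants do not depend on $n$, $\mathcal V$ or $R$, so the final bounds also hold with $R=R_n(\mathcal V)$.

### A.1 Two lemmas

**Lemma A.1.** *Suppose a Borel map $g:\mathbb R^d\to\mathbb R^d$ is one-to-one on a Borel set $E$ with $\Pr(Y\in E)=1$, and $g(Y)$ has a density. Then $\mathcal V(X,g(Y))=\mathcal V(X,Y)$.*

*Proof.* Remove an uncountable Borel null set from $E$ to obtain $E'$. The set $g(E')$ is Borel, and the complements of $E'$ and $g(E')$ are uncountable, hence Borel isomorphic (Kechris, 1995, Theorems 15.1 and 15.6). Thus $g$ agrees almost surely with a Borel bijection. ∎

For a random element $P$ of $\mathcal P$, the *Poisson mixture* is the unconditional law of a Poisson process with intensity $2nP$. The Hellinger affinity of Poisson processes with intensities $f$ and $f'$ is $\exp(-\|\sqrt f-\sqrt{f'}\|_2^2/2)$. Their total variation distance therefore satisfies
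$$
\mathrm{TV}\le\|\sqrt f-\sqrt{f'}\|_2. \tag{4}
$$

**Lemma A.2.** *Let $P^0$ and $P^1$ be random elements of $\mathcal P$ with finitely many values. Suppose their Poisson mixtures are within $\zeta$ in total variation. Then, for any $c>0$, they can be coupled so that*
$$
\Pr\{|\mathcal V(P^0)-\mathcal V(P^1)|>cR\}\le2\zeta+2/c.
$$
*If $\zeta\le1/4$ and both $\mathcal V(P^0)$ and $\mathcal V(P^1)$ are nonrandom, they differ by at most $5R$.*

*Proof.* In both mixtures the number of points is Poisson with mean $2n$, and it is at least $n$ with probability at least $1/2$. The mixtures of samples of size $n$ are therefore within $2\zeta$.

Couple the two experiments so that the samples agree with probability at least $1-2\zeta$, and apply an estimator with risk at most $R$. On the event of agreement, $|\mathcal V(P^0)-\mathcal V(P^1)|$ is at most the sum of the two estimation errors. Markov's inequality gives the first claim, and $c=5$ gives the second. ∎

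### A.2 Moving perturbations through zones of decreasing density

Fix an integer $k>2s$. Define $T$ by $n=T^{2k+kd/s}$, and let $S=T^2/\log n$. Given $0<\lambda_0\le1$, set
$$
a_\ell=T^{\ell-k-2},\qquad h_\ell\asymp T^{-(k+\ell)/s},\qquad\lambda_\ell=\lambda_0S^{-\ell},\qquad 0\le\ell\le k,
$$
where each $1/h_\ell$ is a multiple of 8. Note that $h_0\asymp n^{-1/(2s+d)}$.

Fix disjoint closed intervals $I_0,\ldots,I_k\subset(0,1)$. The $\ell$th *zone* is $\Omega_\ell=I_\ell\times[0,1]^{d-1}$. Its *core* is the part above the second fifth of $I_\ell$. The coordinates $y_2,\ldots,y_d$ are read modulo one, and all functions in this section are periodic in them.

Let $w(y)=w(y_1)$ be a probability density that equals $\lambda_\ell$ on $\Omega_\ell$ for each $\ell$ and has $\|w\|_{C^s}\le L/2$. A *contrast* is a function $r(x,y)$ with $\sum_xr(x,y)=0$. Let $P_r$ have density $w(y)\{1+r(x,y)\}/J$, and write
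$$
v(r)=\mathcal V(P_r),\qquad\|r\|_\ell=\max_{|\beta|\le m}h_\ell^{|\beta|}\sup|\partial_y^\beta r|.
$$
By (D), composing $r$ with a bijection of $y$ that preserves $w(y)\,\mathrm dy$ does not change $v(r)$. The argument $x$ is often suppressed.

An *$(\ell,A)$-background* is a sum of contrasts $r=r_*+r_0+\cdots+r_\ell$, where $r_i$ is supported in the interior of $\Omega_i$ and
$$
\|r_*\|_0\le Aa_0,\qquad\|r_i\|_i\le ATa_i\quad(i<\ell),\qquad\|r_\ell\|_\ell\le Aa_\ell.
$$
For fixed $A$, such a contrast has $\sup|r|=O(T^{-2})$. Since $\|f\|_{C^s}\lesssim h_i^{-s}\|f\|_i$, it also has
$$
\|wr\|_{C^s}\lesssim a_0h_0^{-s}+\sum_i\lambda_iTa_ih_i^{-s}\lesssim(\log n)^k/T.
$$
Thus $P_r\in\mathcal P$ for large $n$.

Let $e_1$ be the first coordinate vector. An *$(\ell,A)$-dipole* is a difference $\chi(y)-\chi(y-\delta e_1)$, where $\chi$ is a contrast with $\|\chi\|_\ell\le Aa_\ell$ and both terms are supported in the core of $\Omega_\ell$.

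**Lemma A.3.** *For $0\le\ell\le k$ there is a constant $C_\ell$ such that, for every $A$ and all $n\ge n_0(A)$,*
$$
|v(r+\Delta)-v(r)|\le C_\ell R
$$
*whenever $r$ is an $(\ell,A)$-background and $\Delta$ is an $(\ell,A)$-dipole. Neither $C_\ell$ nor $n_0(A)$ depends on $w$ or $\lambda_0$.*

*Proof.* Use downward induction on $\ell$, and write $h=h_\ell$. Implied constants may depend on $A$. This is harmless because the induction hypothesis holds for every $A$.

**Step 1: Localization.** Add and subtract a translate of $\chi$ supported above the fourth fifth of $I_\ell$. This writes $\Delta$ as a sum of two functions of the form
$$
D\chi=\chi-\chi(\cdot-\delta e_1),
$$
whose first term is supported in the core and whose second is supported above the fourth fifth.

Apply a smooth partition of unity on the grid of mesh $h$, and group the grid points by their indices modulo 8. This splits $\chi$ into $8^d$ sums $\sum_i\chi_i$ with the following properties:

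- each sum has at most $h^{-d}$ terms, and $\|\chi_i\|_\ell=O(a_\ell)$;
- $\chi_i$ is supported in an open cube $Q_i$ of side $2h$;
- the concentric cubes $3Q_i$ and their translates $3Q_i+\delta e_1$ are all disjoint and lie in $\Omega_\ell$.

These pieces can be added one at a time, with only a change in $A$. It therefore suffices to compare $v(r)$ with $v(r')$, where $r'=r+\sum_iD\chi_i$.

In Steps 2 and 3, let $f_i$ be any contrasts supported in $2Q_i$ with $\|f_i\|_\ell=O(a_\ell)$. Write
$$
r[t]=r+\sum_it_iDf_i.
$$

**Step 2: A few large perturbations.** Let $\ell<k$. Suppose $t$ and $t'$ have entries in $[-T,T]$ and differ only on a set $\mathcal I$ of at most $h^{-d}T^{-2}\sqrt{\log n}$ indices. We claim that
$$
|v(r[t])-v(r[t'])|\le3C_{\ell+1}R. \tag{5}
$$
Both $r[t]$ and $r[t']$ are $(\ell+1,O(1))$-backgrounds, and both equal $r_*$ on $\Omega_{\ell+1}$.

Divide the core of $\Omega_{\ell+1}$ along $y_1$ into four quarters of width $\delta'$. Since $k>2s$, we have $Sh\to0$. The first quarter therefore contains at least $ch^{-d}/S=ch^{-d}T^{-2}\log n$ disjoint boxes of dimensions $6Sh\times6h\times\cdots\times6h$. For large $n$ there is one box for each $i\in\mathcal I$.

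Let $\Gamma$ map $3Q_i$ onto its box by a translation and a stretch by the factor $S$ along $y_1$. Extend it to the partner cube by
$$
\Gamma(y+\delta e_1)=\Gamma(y)+\delta'e_1,\qquad y\in3Q_i.
$$
Because $\lambda_\ell=S\lambda_{\ell+1}$, the map $\Gamma$ preserves $w(y)\,\mathrm dy$.

Let $E$ be the union of the cubes $2Q_i$ and $2Q_i+\delta e_1$ over $i\in\mathcal I$. Take standard cutoffs that equal one on these cubes and are supported in the corresponding triple cubes. Transport them by $\Gamma$ to obtain a cutoff $\kappa^\sharp$ equal to one on $\Gamma(E)$. Set
$$
\chi^\sharp=\kappa^\sharp\big(r[t]\circ\Gamma^{-1}-r_*\big),\qquad\Delta_1=\chi^\sharp-\chi^\sharp(\cdot-2\delta'e_1).
$$
Let $\Delta_2=(r[t']-r[t])\circ\Gamma^{-1}$ on $\Gamma(E)$, and let $\Delta_2=0$ elsewhere.

Stretching does not increase derivatives, $h_{\ell+1}\le h$, and $Ta_\ell=a_{\ell+1}$. Hence $\Delta_1$ and $\Delta_2$ are $(\ell+1,O(1))$-dipoles, with shifts $2\delta'$ and $\delta'$, respectively. The second term of $\Delta_1$ is supported in the last two quarters of the core, so
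$$
r[t]+\Delta_1=r[t']+\Delta_1=r[t]\circ\Gamma^{-1}\qquad\text{on }\Gamma(E).
$$

Now exchange $E$ and $\Gamma(E)$ by means of $\Gamma$. The contrast $r[t']+\Delta_1$ becomes $r[t]$ on $E$ and $r[t']\circ\Gamma^{-1}$ on $\Gamma(E)$, and it is unchanged elsewhere. The result is exactly $r[t]+\Delta_1+\Delta_2$. Therefore
$$
v(r[t']+\Delta_1)=v(r[t]+\Delta_1+\Delta_2).
$$
Three applications of the induction hypothesis give (5).

**Step 3: Random signs.** Let $\epsilon$ be a vector of independent uniform signs, and put $C_{k+1}=0$. We claim that, for large $n$,
$$
\Pr\big\{|v(r[\epsilon])-v(r)|\le(20+6C_{\ell+1})R\big\}>1/2. \tag{6}
$$

Consider the Poisson process on the $i$th pair of cubes. Let $L_\theta$ be its likelihood ratio under $t_i=\theta$ relative to $t_i=0$. Then $\mathrm E_0L_\theta L_{\theta'}=\exp(\theta\theta'\sigma_i^2)$, where
$$
\sigma_i^2=2n\int\Big(\frac{Df_i}{1+r}\Big)^2\mathrm dP_r\lesssim n\lambda_\ell h^da_\ell^2\lesssim(\log n)^\ell\,T^{-4-\ell d/s}.
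$$
Thus $\sigma_i^2\le T^{-3-\ell d/s}$ for large $n$. The number of pairs is $O(T^{2kd/s})$.

If $\ell=k$, use the calculation of Ingster (1987). The $\chi^2$ divergence of the Poisson mixture of $P_{r[\epsilon]}$ from that of $P_r$ is
$$
\prod_i\cosh(\sigma_i^2)-1\le\exp\Big(\sum_i\sigma_i^4/2\Big)-1=O(T^{-6}).
$$
Lemma A.2 with $c=20$ gives (6).

If $\ell<k$, use moment matching, as in Lepski et al. (1999). Fix an integer $K>4kd/s$. Let $q_0,\ldots,q_K$ be the Lagrange polynomials for the nodes $0,1/K,\ldots,1$, and set
$$
\beta_a=\tfrac12\{q_a(1/T)+q_a(-1/T)\}-q_a(0)=O(T^{-2}).
$$
Every polynomial $q$ of degree at most $K$ satisfies
$$
\tfrac12\{q(1)+q(-1)\}-q(0)=\sum_a\beta_aq(aT/K).
$$
Writing $[\theta]$ for a unit mass at $\theta$, it follows that the measures
$$
[0]+\sum_a\beta_a^+[aT/K]\qquad\text{and}\qquad\tfrac12[1]+\tfrac12[-1]+\sum_a\beta_a^-[aT/K]
$$
have the same total mass and the same first $K$ moments. Normalize them to probability measures $\nu_0$ and $\nu_1$. Let $t^0$ and $t^1$ have independent entries with these respective laws.

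On the $i$th pair of cubes, the squared total variation distance between the two mixtures is at most
$$
\frac14\mathrm E_0\Big\{\int L_\theta\,\mathrm d(\nu_1-\nu_0)\Big\}^2
=\frac14\sum_{a>K}\frac{\sigma_i^{2a}}{a!}\Big\{\int\theta^a\,\mathrm d(\nu_1-\nu_0)\Big\}^2\le T^{-K}.
$$
The pairs are independent, so the full mixtures are within $O(T^{2kd/s-K/2})=o(1)$. By Lemma A.2, there is a coupling under which $|v(r[t^0])-v(r[t^1])|\le20R$ with probability at least $0.9-o(1)$.

Each entry of $t^0$ is nonzero with probability $O(T^{-2})$. The coupling can be extended to $\epsilon$ so that each $t_i^1$ differs from $\epsilon_i$ with probability $O(T^{-2})$. By Markov's inequality, (5) applies to both $(t^0,0)$ and $(t^1,\epsilon)$ with probability tending to one. This proves (6).

**Step 4: Removing the randomness.** For $y\in3Q_i$, let
$$
r^{\mathrm{odd}}(y)=\tfrac12\{r(y)-r(y+\delta e_1)\}.
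$$
Adding $Df_i$ to $r$ adds $f_i$ to this odd part and leaves $r(y)+r(y+\delta e_1)$ unchanged. Exchanging $Q_i$ with $Q_i+\delta e_1$ reverses the sign of the odd part on $Q_i$ and also leaves that sum unchanged.

Let $\kappa_i$ be a standard cutoff that equals one on $Q_i$ and is supported in $2Q_i$. Apply (6) to $r$ with $f_i=\kappa_ir^{\mathrm{odd}}+\chi_i$, and to $r'$ with $f_i'=\kappa_ir^{\mathrm{odd}}$. Both events have probability greater than $1/2$, so some sign vector $\epsilon$ belongs to both. Compare
$$
r+\sum_i\epsilon_iDf_i\qquad\text{with}\qquad r'+\sum_i\epsilon_iDf_i'.
$$
If $\epsilon_i=1$, they coincide on the $i$th pair of cubes. If $\epsilon_i=-1$, their odd parts are
$$
(1-\kappa_i)r^{\mathrm{odd}}-\chi_i\qquad\text{and}\qquad(1-\kappa_i)r^{\mathrm{odd}}+\chi_i.
$$
These are opposite on $Q_i$ and equal outside it.

Exchanging $Q_i$ with its partner for every $i$ with $\epsilon_i=-1$ therefore carries one contrast to the other, so they have the same value of $v$. Hence $|v(r)-v(r')|\le2(20+6C_{\ell+1})R$. By Step 1, the lemma holds with $C_\ell=4\cdot8^d(20+6C_{\ell+1})$. ∎

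### A.3 Proof of Theorem 2.1

Choose $k>2s$ so large that $T^{-k-4}\ge n^{-s/(2s+d)-\varepsilon}$. Then $\rho\le a_0/T^2$. The plan is to approximate the polyserial law by a sum of $O(\log n)$ dipoles.

For a contrast $\xi(x,u)\ge-1$ on $0<u<1$, let $\mathbf v(\xi)$ be the value of $\mathcal V$ when $Y$ is uniform on the cube and $\Pr(X=x\mid Y)=\{1+\xi(x,Y_1)\}/J$. If $w$ is any continuous density on $[0,1]$ with distribution function $W$, Lemma A.1 gives
$$
\mathbf v(\xi)=\mathcal V(P_{\xi\circ W}). \tag{7}
$$
The marginal $w$ may therefore be chosen anew at each step. Likewise, $\mathcal V(N_\rho)=\mathbf v(\xi_\rho)$, where
$$
\xi_\rho(x,u)=J\Pr\{X=x\mid\Phi(Y_1)=u\}-1\qquad\text{under }N_\rho.
$$

**Decomposition.** Write $\bar u=u(1-u)$ and $z=\Phi^{-1}(u)$. Let $\varphi$ be the standard normal density and $\varphi_t$ the standard bivariate normal density with correlation $t$. The derivative of the bivariate normal distribution function in $t$ is $\varphi_t$ (Plackett, 1954). Hence
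$$
\Xi(x,u):=\int_0^u\xi_\rho(x,u')\,\mathrm du'=J\int_0^\rho\{\varphi_t(z_x,z)-\varphi_t(z_{x-1},z)\}\,\mathrm dt,
$$
where $\varphi_t(\pm\infty,z)=0$.

We have $\varphi(z)\asymp(1+|z|)\bar u$, and consequently $|\mathrm d^iz/\mathrm du^i|\lesssim\bar u^{-i}$ for $i\ge1$. Also $|\partial_z^i\varphi_t(z_x,z)|\lesssim(1+|z|)^i\varphi(z)$. On the set $\bar u\ge n^{-3}$ we have $|z|=O(\sqrt{\log n})$. Thus, for every fixed $i\ge0$,
$$
|\partial_u^i\Xi|\lesssim\rho\,T^{1/2}\bar u^{1-i}\qquad\text{when }\bar u\ge n^{-3}. \tag{8}
$$

Take $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to one. For integers $|l|\le2000\log n$, define
$$
\psi_l(u)=\psi(1000\,\mathrm{logit}\,u-l),\qquad u_l=\mathrm{logit}^{-1}(l/1000),\qquad\Xi_l=\psi_l\Xi.
$$
Then $\psi_l$ is supported within $\bar u_l/200$ of $u_l$, and $|\psi_l^{(i)}|\lesssim\bar u_l^{-i}$. The sum $\Psi=\sum_l\psi_l$ equals one outside a set of length $O(n^{-2})$. Since $\xi_\rho$ and $\partial_u(\Psi\Xi)$ are bounded, they differ by $O(n^{-2})$ in $L_1$.

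Fix an integer $q$ with $T^{-q}\le n^{-3}$. Choose $c_1,\ldots,c_q$ so that $\sum_ic_ii^a=1(a=1)$ for $1\le a\le q$. With $\delta_l=\bar u_l/T$, put
$$
\tilde\xi(u)=\sum_l\sum_{i=1}^q\frac{c_i}{\delta_l}\{\Xi_l(u+i\delta_l)-\Xi_l(u)\}. \tag{9}
$$
By Taylor's theorem and (8), the inner sum is $\partial_u\Xi_l+O(T^{-q})$. Hence
$$
\|\tilde\xi-\xi_\rho\|_1=O(n^{-2}). \tag{10}
$$

There are $O(\log n)$ terms in (9), and $\rho T^{3/2}\log n=o(a_0)$. Let $\xi$ be any partial sum of (9), or one of the functions $c_i\Xi_l(\cdot+i\delta_l)/\delta_l$. For large $n$, it is supported in $\{\bar u\ge n^{-3}\}$ and satisfies
$$
|\partial_u^a\xi|\le a_0\bar u^{-a},\qquad0\le a\le m. \tag{11}
$$

**Choice of marginal.** Let $M=\lceil3(2s+d)\rceil$. Let $b$ be the density proportional to $\{y(1-y)\}^M$ on $[0,1]$, and let $B$ be its distribution function. For $1\le i\le m$,
$$
|B^{(i)}|\lesssim\bar B^{\,1-i/(M+1)}. \tag{12}
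$$

Take $I_0\subset(1/3,1/2)$ of length $1/10$, and take $I_1,\ldots,I_k\subset(1/2,2/3)$. Let $0\le\omega_\ell\le1$ be smooth cutoffs equal to one on $I_\ell$, with disjoint supports in $(1/3,2/3)$. Choose $I_0$ and $\omega_0$ independently of $k$. To add a term of (9) with index $l$, set $\lambda_0=\bar u_l$ and
$$
w(y_1)=3\pi_0b(3y_1)+\sum_{\ell=0}^k\lambda_\ell\omega_\ell(y_1)+3\pi_1b(3y_1-2).
$$
Here $\pi_0$ and $\pi_1$ are chosen so that $w$ integrates to one and $W=u_l$ at the midpoint of the core of $\Omega_0$. They are positive because the middle sum has mass at most $\bar u_l/3$. The terms with $\ell\ge1$ tend to zero in $C^s$. Thus $\|w\|_{C^s}\le L_0/2$ for large $n$, with $L_0$ independent of $k$.

On the middle third of $[0,1]$, we have $\bar W\ge4\bar u_l/9$ and $|W^{(i)}|\lesssim\bar u_l$. On the outer thirds, (12) holds with $W$ in place of $B$. Since $n^{3/(M+1)}\lesssim1/h_0$, it follows that
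$$
|W^{(i)}|\lesssim h_0^{-i}\,\bar W\qquad\text{when }\bar W\ge n^{-3},\quad1\le i\le m.
$$
By the chain rule, every $\xi$ as in (11) has $\|\xi\circ W\|_0=O(a_0)$, uniformly in $l$. In particular, the terms already added form a $(0,O(1))$-background.

On the core of $\Omega_0$, the map $W$ is affine, with image $[u_l-\bar u_l/100,\ u_l+\bar u_l/100]$. For large $n$, this interval contains the supports of both parts of the term being added. After composition with $W$, that term is therefore a $(0,O(1))$-dipole. By Lemma A.3 and (7), adding it changes $\mathbf v$ by at most $C_0R$. Since $\mathbf v(0)=0$,
$$
|\mathbf v(\tilde\xi)|\le CR\log n.
$$

**Return to the polyserial law.** Now take $w=b$. By (11) and (12), $P_{\tilde\xi\circ B}\in\mathcal P$ for large $n$.

As a function of $z$, the contrast $\xi_\rho$ has bounded derivatives, uniformly for $\rho\le1/2$. Hence $|\partial_u^i\xi_\rho|\lesssim\bar u^{-i}$ on all of $(0,1)$. The $i$th derivative of $b\cdot(\xi_\rho\circ B)$ is then $O(\bar y_1^{M-i})$, so $P_{\xi_\rho\circ B}\in\mathcal P$ if $L_0$ is large enough.

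By (4) and (10), the Poisson processes of these two laws are within $O(n^{-1/2})$. Lemma A.2 gives $|\mathbf v(\xi_\rho)-\mathbf v(\tilde\xi)|\le5R$, which completes the proof. ∎

### A.4 Proof of Proposition 2.1

For $0\le t\le1$, consider laws for which $\mathbb R^d$ has a Borel partition $A_0,\ldots,A_J$ of the following kind. With probability $1-t$, $Y$ lies in $A_0$, and there $X$ is uniform given $Y$. With probability $t/J$, $Y$ lies in $A_j$, and there $X=j$. Mass in $A_j$ is said to have *type* $j$.

Any two nonatomic probability measures on standard Borel spaces are isomorphic (Kechris, 1995, Theorem 17.41). By Lemma A.1, all these laws have the same value $F(t)$ of $\mathcal V$. By (B) and (C), $F(0)=0$ and $F(1)=1$.

Place the $J+1$ types on fixed smooth bumps with disjoint supports in one half of the cube, and call these the *reservoirs*. Write $t=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. The square roots of the densities at $\vartheta$ and $\vartheta'$ are within $|\vartheta-\vartheta'|$ in $L_2$. By (4) and Lemma A.2, $F$ changes by at most $5R$ when $\vartheta$ changes by at most $(32n)^{-1/2}$. This gives $R_n(\mathcal V)\ge cn^{-1/2}$. It also shows that $F$ is continuous if $R_n(\mathcal V)\to0$.

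For the other term, we use small bumps with matched moments, as do Han et al. (2020). Divide the other half of the cube into $N\asymp n^{d/(s+d)}$ small cubes. Smooth bumps of a common shape and of mass at most $1/(2n)$, one in each cube, have a sum that is bounded in $C^s$. Put
$$
K=\lceil\log n\rceil,\qquad\delta_n=\frac N{8nK^2},\qquad\tau_n=\frac{N\log n}n.
$$
We claim that, for large $n$,
$$
|F(t+\delta_n)-F(t)|\le5R\qquad\text{for }\tau_n\le t\le1-\tau_n. \tag{13}
$$

Markov's inequality for polynomials gives $|q'(0)|\le2K^2\sup_{[0,1]}|q|$ when $q$ has degree at most $K$. By the Hahn–Banach and Carathéodory theorems, $q\mapsto q'(0)/(2K^2)$ is represented by a finitely supported signed measure with total mass zero and variation at most one. Adding equal atoms at zero to its two parts gives probability measures $\nu_\pm$ on $[0,1]$ with
$$
\int q\,\mathrm d(\nu_+-\nu_-)=q'(0)/(2K^2).
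$$

Independently in each small cube, draw type $0$ with probability $1/2$ and each other type with probability $1/(2J)$. Give the bump mass $\theta/(2n)$. Under the prior "$+$", draw $\theta$ from $\nu_-$ for type $0$ and from $\nu_+$ otherwise. Under the prior "$-$", interchange $\nu_+$ and $\nu_-$.

Set the reservoir masses so that the total masses of the types correspond exactly to $t+\delta_n$ under "$+$" and to $t$ under "$-$". For large $n$, all reservoir masses are at least $\tau_n/(2J)$. The choice of $\delta_n$ makes their means the same under the two priors, and their variances are at most $N/(2n)^2$. By (4), replacing them by their means changes each Poisson mixture by $O\{(N/(n\tau_n))^{1/2}\}=o(1)$.

It remains to compare the small cubes, in each of which the $J$ label counts are sufficient. Their mean vector $\mathbf z$ is $\theta$ times the $j$th unit vector for type $j\ge1$, and $\theta$ times the average of the unit vectors for type $0$.

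Each monomial in $\mathbf z$ of degree at most $K$ has the same expectation under both priors. For degrees other than one, this follows from the choice of $\nu_\pm$. For degree one, the contribution of type $0$ cancels those of the other types.

Expand the Poisson probabilities in powers of $\mathbf z$. Summed over all counts, the absolute values of the terms of degree $a$ total at most $2^a/a!$. The mixtures on the small cubes are thus within $N\sum_{a>K}2^a/a!=o(1)$, and Lemma A.2 gives (13).

The risk $R_n(\mathcal V)$ is nonincreasing in $n$, so there is nothing more to prove unless it tends to zero. In that case $F$ is continuous, and there are $0<t_0<t_1<1$ with $F(t_1)-F(t_0)>1/2$. Apply (13) at most $1/\delta_n$ times to move from $t_0$ to within $\delta_n$ of $t_1$. This gives $R_n(\mathcal V)\ge\delta_n/10$ for large $n$. ∎

### A.5 Upper bounds and remaining proofs for Section 2

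**Proof of Proposition 2.2.** Identify a law with $g=(g_j)$. For $\lambda\in\Lambda$, replace each observation in the first half by a uniform draw with probability $J\lambda/(1+J\lambda)$. The resulting observations have density $g^\lambda=(g+\lambda)/(1+J\lambda)$. Averaging the final estimator over this auxiliary randomization would not increase its risk.

The convex class $\mathcal P$ contains a $\delta$-net $\mathcal G$ in the supremum norm with $\log|\mathcal G|\lesssim\delta^{-d/s}$ (Kolmogorov and Tikhomirov, 1961). Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives $\min_{f\in\mathcal G}\mathrm{KL}(g^\lambda,f^\lambda)\lesssim\delta^2/\lambda$.

Following Yang and Barron (1999), put the uniform prior on $\{f^\lambda:f\in\mathcal G\}$ and average the successive Bayes predictive densities. The average has the form $(\tilde g_\lambda)^\lambda$ with $\tilde g_\lambda\in\mathcal P$. By the chain rule and convexity, its Kullback–Leibler risk is $O(n^{-1}\log|\mathcal G|+\delta^2/\lambda)$. Taking $\delta=(\lambda/n)^{s/(2s+d)}$ gives
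$$
\mathrm EH_\lambda^2(\tilde g_\lambda,g)\lesssim\lambda^{-d/(2s+d)}n^{-2s/(2s+d)}. \tag{14}
$$

Let $f_Y=\sum_jg_j$ and $G=\sum_j|\hat g_j-g_j|$. On $A_\lambda=\{\lambda\le f_Y<2\lambda\}$ we have $|\hat\eta-\eta|\le2\min(1,G/\lambda)$. Therefore, on this set,
$$
f_Y|\hat\eta-\eta|^2\lesssim\frac{G^2}{\lambda+G}\lesssim\sum_j\Big(\sqrt{\hat g_j+\lambda}-\sqrt{g_j+\lambda}\Big)^2.
$$
Since $\Pr(Y\in A_\lambda)\le2\lambda$, Hölder's inequality gives
$$
\int_{A_\lambda}f_Y|\hat\eta-\eta|^\alpha\lesssim\lambda^{1-\alpha/2}H_\lambda^\alpha(\hat g,g).
$$
The complement of the union of the sets $A_\lambda$ has probability at most $n^{-s/(s+d)}$. The definition of $\hat g$, the triangle inequality and (14) now yield
$$
\mathrm E\int f_Y|\hat\eta-\eta|^\alpha\lesssim n^{-s/(s+d)}+n^{-\alpha s/(2s+d)}\sum_{\lambda\in\Lambda}\lambda^{1-\alpha(s+d)/(2s+d)}. \tag{15}
$$
The sum is geometric. The right side is $O(n^{-s/(s+d)}+n^{-\alpha s/(2s+d)})$, with an additional factor $\log n$ when the exponent of $\lambda$ is zero.

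For $1\le\alpha\le2$, the remainder in the first-order expansion of $|t|^\alpha$ about $t'$ is $O(|t-t'|^\alpha)$. Hence the conditional mean of (3), given the first half, differs from the numerator of (2) by
$$
O\Big(\int f_Y|\hat\eta-\eta|^\alpha+|\hat p-p|\Big).
$$
The conditional bias of the estimated denominator is $O(|\hat p-p|)$. Both averages have bounded summands, and the true denominator is bounded away from zero on $\mathcal P$. The risk bound follows.

For $\alpha=2$, expression (3) equals $|I_{X_i}-\hat p|^2-|I_{X_i}-\hat\eta(Y_i)|^2$. Given the first half, the variable $|I_X-\hat\eta(Y)|^2-|I_X-\eta(Y)|^2$ has mean $\int f_Y|\hat\eta-\eta|^2$. Its second moment is at most a constant times that mean. If $s>d$, the mean is $o_p(n^{-1/2})$ by (15).

Thus $\hat\eta$ may be replaced by $\eta$ in the average with error $o_p(n^{-1/2})$. The same argument replaces $\hat p$ by $p$. The central limit theorem and the delta method, applied to half of the sample, give the stated limit. ∎

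**Proof of Theorem 2.2.** Let $1\le\alpha\le2$. The function $t\mapsto|t-p_j|^\alpha$ lies strictly below its chord over $[0,1]$ at every interior point. This gives (A) and (C) for $\mathcal V_\alpha$, while (B), (D) and (E) are immediate. Under $N_\rho$, for small $\rho>0$,
$$
\mathrm E|\eta_1(Y)-p_1|\ge\Pr(X=1,Y_1\le0)-\frac1{2J}=\int_0^\rho\varphi_t(z_1,0)\,\mathrm dt\ge c\rho. \tag{16}
$$
Jensen's inequality gives (F$_\alpha$), and Proposition 2.2 gives part 2.

For $\alpha<1$, use $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ and $\gamma(\alpha)=\alpha\gamma(1)$. For $\alpha>2$, use $\gamma(\alpha)=\gamma(2)$ and the fact that (F$_2$) implies (F$_\alpha$).

For part 1, Theorem 2.1 and (F$_\alpha$) bound $R_n(\mathcal V)$ below by a positive multiple of $n^{-\alpha s/(2s+d)-\alpha\varepsilon}/\log n$, for every $\varepsilon>0$ and all large $n$. Proposition 2.1 supplies the other two terms in (1). Part 3 follows from part 1, Proposition 2.1, and Proposition 2.2 with $\alpha=2$. ∎

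**Proof of Corollary 2.1.** Total variation is at most a constant times Hellinger distance, so (16) gives (F$_1$). For $\mathcal V_H$, the function in Section A.4 is $F(t)=\sqrt t$. Taking $t=\tau_n$ in (13) gives
$$
R_n(\mathcal V_H)\gtrsim\delta_n/\sqrt{\tau_n}\asymp n^{-s/(2s+2d)}(\log n)^{-5/2}.
$$

For the upper bound, take $\lambda=n^{-s/(s+d)}$ in (14) and use $\sqrt{a+\lambda}-\sqrt a\le\sqrt\lambda$. Each $\sqrt{g_j}$ is then estimated in $L_2$ with risk $O(\sqrt\lambda)$. On $\mathcal P$, the measure $\mathcal V_H$ is a Lipschitz function of these square roots. ∎

### A.6 Proof of Theorem 3.1

**Lower bound.** We show that the conclusion of Theorem 2.1 holds in this setting. By invariance, $X$ may be given the density $b(x_1)$ on the unit cube. Let $P_r$ have density $b(x_1)w(y)\{1+r(x_1,y)\}$. Call $r$ a contrast if $\int r(x_1,y)b(x_1)\,\mathrm dx_1=0$, and include derivatives in $x_1$ in the norms $\|\cdot\|_\ell$. The condition on $w$ becomes $\|b\otimes w\|_{C^s}\le L/2$.

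Every cutoff and rearrangement in Section A.2 acts on $y$ alone. Lemma A.3 therefore holds with the same proof.

In Section A.3, now $\xi_\rho(x_1,u)=c_\rho(B(x_1),u)-1$, where $c_\rho$ is the normal copula density. Replace $\Xi$ by
$$
\Xi(x_1,u)=\partial_{u'}\Big\{\Psi(u')\int_0^\rho\varphi_t\big(\Phi^{-1}(u'),\Phi^{-1}(u)\big)\,\mathrm dt\Big\}\Big|_{u'=B(x_1)}.
$$
This is a contrast because $\Psi$ has compact support in $(0,1)$. Three points in Section A.3 need to be checked. Write $z'=\Phi^{-1}(u')$.

First, suppose $|z|$ and $|z'|$ are $O(\sqrt{\log n})$ and $t\le\rho$. Then $\varphi_t(z',z)/\{\varphi(z')\varphi(z)\}$ and its derivatives of any fixed order are bounded. Hence (8) holds, with an additional factor $(\bar u')^{-a}$ after $a$ derivatives in $u'$. By (12), each derivative in $x_1$ costs at most a factor $O(1/h_0)$ on the support of $\Psi\circ B$. The terms of (9) therefore give backgrounds and dipoles as before.

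Second, by Plackett's identity, $\partial_u\{\Psi(u)\Xi\}$ equals $\xi_\rho$ unless $u$ or $u'$ is within $O(n^{-2})$ of an endpoint. This exceptional set has probability $O(n^{-2})$ under any copula, and $\partial_u\{\Psi(u)\Xi\}$ is bounded. Thus (10) holds in $L_1(\mathrm du'\,\mathrm du)$.

Third, the transformed normal law must belong to $\mathcal P$. For small $\rho$, the derivatives of $c_\rho$ in $(z',z)$ are bounded by a polynomial times $\exp\{\rho(z^2+z'^2)\}$. They are therefore $O\{(\bar u\bar u')^{-1/4}\}$. The derivative of order $(a,i)$ of $b(x_1)b(y_1)c_\rho(B(x_1),B(y_1))$ is then
$$
O\big(\bar x_1^{(3M-1)/4-a}\,\bar y_1^{(3M-1)/4-i}\big).
$$
This is bounded for $a,i\le m$, so the law belongs to $\mathcal P$ if $L_0$ is large enough.

The conclusion of Theorem 2.1 follows, and (F$_1$) gives part 1.

**The axioms.** The coefficient $\mu$ is symmetric and invariant, lies in $[0,1/4]$, and vanishes exactly under independence. If $X=g(Y)$ has no atoms, take $A$ with $\Pr(X\in A)=1/2$ and $B=g^{-1}(A)$ to get $\mu=1/4$.

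Under $N_\rho$ with $\rho\ge0$, conditioning on $(X_1,Y_1)$ and using bilinearity reduces the supremum to events in these two coordinates. Taking complements removes the absolute value. Among sets with given normal probabilities, half-lines pointing in the same direction maximize the joint probability (Borell, 1985). Therefore
$$
\mu(N_\rho)=\sup_{z,z'}\int_0^\rho\varphi_t(z',z)\,\mathrm dt=\frac{\arcsin\rho}{2\pi}.
$$
Negative $\rho$ is handled by reflection, so $\mathcal V_R(N_\rho)=|\rho|$. One-to-one maps preserve the presence of atoms, and maximal correlation satisfies the axioms. Hence so does $\mathcal V_R$.

**Upper bound.** Partition each unit cube into cubes of side $h\asymp n^{-1/(2s+d)}$. In each variable, let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree less than $m$. By scaling, $\Pi$ is bounded in the supremum norm, uniformly in $h$. Taylor's theorem then gives $\|f-(\Pi\otimes\Pi)f\|_\infty\lesssim h^s$. Consequently
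$$
\hat P(A,B)=\frac1n\sum_{i=1}^n(\Pi1_A)(X_i)\,(\Pi1_B)(Y_i)
$$
has bias $O(h^s)$ for $\Pr(X\in A,Y\in B)$, uniformly in $A$ and $B$.

Its random error is a bilinear form on two spaces of dimension $O(h^{-d})$. Their unit balls in the supremum norm have $1/4$-nets of cardinality $\exp\{O(h^{-d})\}$. The norm of the form is at most twice its maximum over these nets. Hoeffding's inequality gives
$$
\mathrm E\sup_{A,B}\big|\hat P(A,B)-\Pr(X\in A,Y\in B)\big|\lesssim h^s+(nh^d)^{-1/2}\asymp n^{-s/(2s+d)}.
$$
Marginal probabilities are the cases in which $A$ or $B$ is the whole cube. Substituting $\hat P$ into the definition of $\mu$, and then into $\sin(2\pi\mu)$, proves part 2. ∎
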